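# Gaussian Measures Conditioned on Dense Nonlinear Observations: Rigidity and Sharp Thresholds for the Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hosseini, Owhadi and Stuart obtain the conditional of a Gaussian measure, given finitely many nonlinear observations, as a limit of posteriors with vanishing noise level $\beta$. We show that, at exact data, this limit cannot be made uniform in the number of observations. Let a vector-valued Matérn field of smoothness $\nu$ in dimension $d$ be observed on a grid of mesh $h$ through a smooth scalar function $F$ without critical points. The posteriors converge to the conditional uniformly in $h$ if and only if $F$ is a function of one linear functional. For every other $F$ convergence fails whenever $\beta\gtrsim h^\nu$, and it fails for continuum data. With positive probability, a fixed neighbourhood of the truth then receives exponentially small mass. The cause is an explicit effective potential on the level sets of $F$. For an explicit family of observations we prove that $h^\nu$ is the exact threshold and identify the incorrect limit. The obstruction also applies to Gaussian process collocation for the Darcy inverse problem.

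## 1 Introduction

We ask how small an artificial noise level must be before a posterior can stand in for a conditional measure. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\mu$ be a centred Gaussian measure on $\mathcal X=C(\mathbb T^d;\mathbb R^n)$, and let $F:\mathbb R^n\to\mathbb R$ be smooth. For $1/h\in\mathbb N$ let $\Gamma_h=h\mathbb Z^d/\mathbb Z^d$, a grid of $M=h^{-d}$ points, and put $\Gamma_0=\mathbb T^d$. Write $\int_h$ and $\|\cdot\|_h$ for the integral and the $L^2$ norm under the uniform probability measure on $\Gamma_h$.

Draw $u^\dagger\sim\mu$ and observe the exact data $y=F(u^\dagger)|_{\Gamma_h}$. The *conditional* and the *posteriors* are

$$
\mu^y_0:=\operatorname{Law}\{u^\dagger\mid y\},\qquad
\frac{\mathrm d\mu^y_\sigma}{\mathrm d\mu}(u)\propto\exp\Big(-\frac{\|F(u)-y\|_h^2}{2\sigma^2}\Big),\quad\sigma>0. \tag{1}
$$

For $h>0$ we write $\sigma=\beta h^{d/2}$. Then (1) is the posterior of [1], with noise standard deviation $\beta$ at each point.

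Chen, Hosseini, Owhadi and Stuart [1, Sec. 2.1] fix the observation map and prove that posteriors converge to conditionals, after averaging over data that contain noise of size $\beta$. In a PDE solver, however, the posterior is evaluated at exact data and the points are dense. The natural improvement of their theorem is therefore convergence at exact data, uniformly in $h$. We measure it by

$$
\mathcal E(h,\sigma):=\mathbb E\,\mathcal W_h(\mu^y_\sigma,\mu^y_0),
$$

where $\mathcal W_h$ is the 1-Wasserstein distance for the pseudometric $D_h(u,v):=\int_h\min\{|u-v|,1\}$. This is a weak notion of convergence, which makes lower bounds stronger.

Our contributions are as follows.

1. We compute the exponential asymptotics of the posterior for a class of stationary priors, in terms of an explicit effective potential (Theorem 1).

2. For Matérn priors of smoothness $\nu$ and maps $F$ without critical points, we show that the improvement holds exactly when $F$ is a *ridge function*, that is, $F(z)=g(e\cdot z)$. For every other $F$, the condition $\beta=o(h^\nu)$ is necessary (Theorem 2).

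3. For an explicit family of maps we show that $\beta=o(h^\nu)$ is also sufficient, and we identify the limit when $\beta\gg h^\nu$ (Theorem 3). If components of different smoothness are allowed, the worst-case exponent for constraints in graph form is $\nu+d/4$ (Theorem 4).

### 1.1 Motivating Examples

#### 1.1.1 An Unknown Amplitude

Suppose that the data have independent coefficients $y_k\sim N(0,b\lambda_k)$. Fit the amplitude with the model $N(0,a\lambda_k+\sigma^2)$, and put $m_k=\lambda_k/\sigma^2$. Up to a constant, the expected negative log-likelihood is

$$
\frac12\sum_k\Big[\log(1+am_k)+\frac{bm_k}{1+am_k}\Big].
$$

Its derivative in $a$ at $a=b$ is positive, because the model attributes part of the signal to noise that is absent. If $\lambda_k$ follows a power law, the modes with $m_k\asymp1$ remain a fixed fraction of the informative modes as $\sigma\to0$, so the bias persists. In (1), the squared gradient of $F$ along $u$ plays the role of a local amplitude.

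#### 1.1.2 A PDE with an Unknown Coefficient

Following [2], place independent Gaussian priors on $q$ and $p$, and impose

$$
-\nabla\cdot(e^q\nabla p)=f \tag{2}
$$

at collocation points. This has the form (1) with $u=(q,\nabla q,\nabla p,\Delta p)$ and $F(u)=-e^q(\Delta p+\nabla q\cdot\nabla p)$. The substitution $(q,p)\mapsto(q-t,e^tp)$ preserves the data and lowers the local amplitude. Corollary 2 shows that the posterior prefers the substituted pair to the truth.

### 1.2 Literature Review

#### 1.2.1 Small-Noise Limits and Disintegration

Approximating conditionals by relaxed posteriors is the numerical disintegration of Cockayne, Oates, Sullivan and Girolami [3]. They obtain rates for finite-dimensional data when the conditional is Hölder continuous in the data. For finite-dimensional data with a density, convergence at almost every exact $y$ follows from the Lebesgue differentiation theorem. The Jacobian factor in the finite-dimensional limit is studied in [4, 5, 6]. Gaudlitz and Wang [7] treat PDE posteriors with many collocation points when the data do contain noise.

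Preiss [8] showed that differentiation theorems can fail for Gaussian measures on Hilbert spaces. Thus some failure in infinite dimensions is to be expected. To our knowledge, the classification in Theorem 2, the thresholds, and the identification of the limit are new.

#### 1.2.2 Bias from Artificial Noise

The closest earlier work is by Dean, Singh, Jasra and Peters [9]. They view approximate Bayesian computation for hidden Markov models as inference under a misspecified noise model. They prove an asymptotic bias that vanishes with the tolerance, and show that adding noise to the data removes it. The same misspecification drives our results, but for continuum data the bias does not vanish with the tolerance.

Obermayr and Peharz [10] use Laplace expansions to describe a determinant bias in Bayesian physics-informed networks. They compare two different models, whereas we compare a posterior with the conditional of the same model.

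#### 1.2.3 Effective Potentials

The idea that fluctuations across a stiff constraint create a potential along it is classical; see Fixman [11]. Our determinant calculation is a version of the variable-coefficient Szegő theorem [12], and the use of fractional moments is borrowed from the study of disordered systems. Lemma 2 is a classical fact about transnormal functions; see [13] for the general theory. We prove the versions that we need.

### 1.3 Notation and Preliminaries

Fix $\nu>0$, and put $s=\nu+d/2$ and $\theta=d/(2s)\in(0,1)$.

**Assumption 1.** The prior satisfies $\mathbb E\,u(x)u(x')^T=\sum_{k\in\mathbb Z^d}S(k)e^{2\pi ik\cdot(x-x')}$, where $|k|^{2s}S(k)\to S_\infty$ as $|k|\to\infty$. The map $F$ is smooth, and

$$
A(z):=\nabla F(z)^TS_\infty\nabla F(z)>0\qquad\text{for all }z\in\mathbb R^n .
$$

The matrix $S_\infty$ may be singular, which allows $u$ to collect derivatives of different orders. The *Matérn prior* of smoothness $\nu$ has $S(k)=(\tau^2+|k|^2)^{-s}I_n$ with $\tau>0$. For this prior $A=|\nabla F|^2$.

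We write $b:=A(u^\dagger)$, and $B_r(v)$ for the open $D_h$-ball. The Cameron–Martin space $\mathcal H$ of $\mu$ embeds continuously in $H^s$. For the Matérn prior it equals $H^s$, with an equivalent norm.

Besides the Cameron–Martin formula, we use three standard inequalities for centred Gaussian measures [14].

* **Anderson.** Decreasing the covariance does not decrease the measure of a symmetric convex set.
* **Khatri–Šidák.** A symmetric convex set and a symmetric slab are nonnegatively correlated.
* **Borell.** A continuous seminorm exceeds its mean by $tq_*$ with probability at most $e^{-t^2/2}$. Here $q_*$ is its supremum on the unit ball of the Cameron–Martin space.

We also use the composition estimate [15, Ch. 5]: for smooth $\Psi$ and $\|f\|_\infty\le R$,

$$
\|\Psi(f)\|_{H^s}\le C_{\Psi,R}\,(1+\|f\|_{H^s}). \tag{3}
$$

### 1.4 Outline

Section 2 states the asymptotics of the posterior and derives a criterion for it to exclude the truth. Section 3 proves the classification and the thresholds, and Section 4 concludes. Theorem 1 is proved in Appendix A.

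## 2 Analysis of the Posterior Measures

Assumption 1 holds throughout this section.

### 2.1 The Effective Potential

Put $\varepsilon=\sigma^{1/s}$ and $N=\varepsilon^{-d}$. These are the length scale resolved by the posterior and the number of resolved modes. Call a sequence $(h_i,\sigma_i)$ *admissible* if

$$
0<\varepsilon_i\le1/i,\qquad h_i/\varepsilon_i\to\rho\in[0,\infty).
$$

Every sequence with $\sigma_i\to0$ and $\sigma_i\ge\kappa h_i^s$, for some $\kappa>0$, has an admissible subsequence. For $h>0$ the last inequality reads $\beta\ge\kappa h^\nu$. We usually suppress $i$, and "eventually" means for all large $i$.

Let $Q_0=\mathbb R^d$ and $m_0(\xi)=|\xi|^{-2s}$. For $\rho>0$, let $Q_\rho=[-\frac1{2\rho},\frac1{2\rho})^d$ and $m_\rho(\xi)=\sum_{j\in\mathbb Z^d}|\xi+j/\rho|^{-2s}$. For $a,b>0$ define

$$
V_\rho(a,b):=\frac12\int_{Q_\rho}\Big[\log(1+am_\rho)+\frac{bm_\rho}{1+am_\rho}\Big]\mathrm d\xi,
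$$

and set $V_\rho(0,0)=0$. The integral is finite because $m_\rho\le C|\xi|^{-2s}$ on $Q_\rho$ and $2s>d$. Differentiation gives

$$
\partial_aV_\rho(b,b)=\frac12\int_{Q_\rho}\frac{m_\rho}{(1+bm_\rho)^2}\,\mathrm d\xi>0. \tag{4}
$$

By scaling, $\frac12\int\log(1+am_0)=c_0a^\theta$ with $c_0>0$. Differentiating this identity gives

$$
V_0(a,b)=c_0\big(a^\theta+\theta ba^{\theta-1}\big). \tag{5}
$$

As a function of $a$, (5) decreases strictly up to $a=(1-\theta)b=\frac{2\nu}{2\nu+d}\,b$ and increases strictly thereafter.

Define the unnormalised posterior mass and the effective energy by

$$
Z(E):=\int_E e^{-\|F(u)-y\|_h^2/2\sigma^2}\mu(\mathrm du),\qquad
\mathcal I(v):=\int_{\mathbb T^d}V_\rho\big(A(v(x)),b(x)\big)\,\mathrm dx .
$$

**Definition 1.** A *deformation* is a continuous map $\Psi:\mathbb R^n\to\mathbb R^n$ with $F\circ\Psi=F$ such that, for every $R$, we have $\|\Psi(f)\|_{\mathcal H}\le C_R(1+\|f\|_{\mathcal H})$ whenever $f\in\mathcal H$ and $\|f\|_\infty\le R$.

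A *cutoff* is a continuous, compactly supported $\psi:\mathbb R^n\to[0,1]$. We also allow $\psi\equiv1$ if $\inf A>0$ and $\nabla F$ has a continuous $\mathbb R^n$-valued extension to $[-\infty,\infty]^n$.

**Theorem 1.** *Fix an admissible sequence, a cutoff $\psi$ and a deformation $\Psi$. The following hold almost surely.*

*(a) For every sequence of nonempty Borel sets $E_i\subset\mathcal X$,*

$$
\log Z(E_i)\le-N\inf_{u\in E_i}\int_hV_\rho\big(\psi(u)^2A(u),\psi(u)^2b\big)+o(N).
$$

*(b) For $v=\Psi(u^\dagger)$ and every $r>0$,*

$$
\log Z(B_r(v))\ge-N\mathcal I(v)-o(N).
$$

The proof, given in Appendix A, freezes the low frequencies of $u$, linearises $F$ in the high frequencies, and integrates the latter out.

### 2.2 Exclusion of the Truth

By (4), the energy decreases if the truth can be moved within its level sets so as to lower $A$. The conditional, in contrast, always gives mass to neighbourhoods of the truth.

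**Lemma 1.** *Almost surely $\mu_0^y(B_r(u^\dagger))>0$ for all $r>0$. Suppose that, along some sequence $(h_i,\sigma_i)$ and for some $r>0$, we have $\mu^y_\sigma(B_{2r}(u^\dagger))\to0$ in probability on an event of positive probability. Then $\liminf\mathcal E(h_i,\sigma_i)>0$.*

*Proof.* Partition $\mathcal X$ into countably many Borel sets $\mathcal X_j$ of uniform-norm diameter less than $r$. Conditioning on $y$ gives $\mathbb P(u^\dagger\in\mathcal X_j,\ \mu_0^y(\mathcal X_j)\le\eta)\le\eta$. Hence

$$
\mathbb P\big(\mu_0^y(B_r(u^\dagger))\le\eta\big)\le\sum_j\min\{\mu(\mathcal X_j),\eta\}.
$$

The right side does not depend on $h$ and tends to zero with $\eta$. This proves the first claim. The second follows from the same bound and

$$
\mathcal W_h(\mu^y_\sigma,\mu^y_0)\ge r\big[\mu_0^y(B_r(u^\dagger))-\mu_\sigma^y(B_{2r}(u^\dagger))\big],
$$

which is obtained by testing with the 1-Lipschitz function $\min\{r,(2r-D_h(\cdot,u^\dagger))_+\}$. ∎

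**Corollary 1.** *Fix an admissible sequence and a countable family of deformations. Let $\Omega$ be an event on which some member satisfies $\mathcal I(\Psi(u^\dagger))<\mathcal I(u^\dagger)$. Almost surely on $\Omega$ there are $r,c>0$ such that, eventually,*

$$
\mu^y_\sigma(B_r(u^\dagger))\le\exp(-c\,\sigma^{-d/s}). \tag{6}
$$

*If $\mathbb P(\Omega)>0$, then $\liminf\mathcal E(h_i,\sigma_i)>0$.*

*Proof.* Fix smooth, compactly supported cutoffs $\psi_l$ equal to one on $\{|z|\le l\}$, $l\in\mathbb N$. Take $l>\|u^\dagger\|_\infty$. The integrand in Theorem 1(a) is a bounded, uniformly continuous function of $(x,u(x))$. Therefore

$$
\lim_{r\to0}\limsup_iN^{-1}\log Z(B_r(u^\dagger))\le-\mathcal I(u^\dagger).
$$

Part (b) gives $\liminf_iN^{-1}\log Z(\mathcal X)\ge-\mathcal I(\Psi(u^\dagger))$, and (6) follows. If $\mathbb P(\Omega)>0$, a deterministic $r$ works on an event of positive probability, and Lemma 1 applies. ∎

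**Corollary 2.** *In (2), let $p$ and $q$ have independent Matérn priors, of smoothness $\nu+2$ and greater than $\nu+1$ respectively. Let $f$ be generated by a draw from these priors. Along every admissible sequence, (6) holds almost surely and $\liminf\mathcal E>0$.*

*Proof.* For $u=(q,\nabla q,\nabla p,\Delta p)$, only $\Delta p$ contributes to $S_\infty$. Thus Assumption 1 holds with $A=(2\pi)^4e^{2q}$. The substitution $(q,p)\mapsto(q-t,e^tp)$ acts pointwise on $u$, preserves $F$, and is a continuous affine map of $\mathcal H$. It is therefore a deformation. Its energy is $\int V_\rho(e^{-2t}b,b)$, which by (4) is below $\mathcal I(u^\dagger)$ for small rational $t>0$. ∎

The excluded truth cannot be detected from residuals. Indeed, (1) gives

$$
\mu_\sigma^y\big(\|F(u)-y\|_h>2r\big)\le\frac{e^{-3r^2/2\sigma^2}}{\mu\big(\|F(u)-F(u^\dagger)\|_\infty<r\big)}. \tag{7}
$$

The denominator is almost surely positive and does not depend on $h$. So the posterior always satisfies the constraint in the limit.

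## 3 Convergence of Posteriors to Conditionals

### 3.1 Rigidity

We now state the main result.

**Theorem 2.** *Let $\mu$ be the Matérn prior, and let $F$ be smooth without critical points.*

*(a) If $F$ is a ridge function, then $\sup_{h\ge0}\mathcal E(h,\sigma)\to0$ as $\sigma\to0$.*

*(b) Otherwise, for every $\kappa>0$ there is $c>0$ such that*

$$
\mathcal E(h,\sigma)\ge c\qquad\text{whenever }0<\sigma\le c\text{ and }\sigma\ge\kappa h^s .
$$

*In particular this holds for $\kappa h^\nu\le\beta\le1$ and all small $h>0$.*

*(c) In case (b) there is an event $\Omega_F$ of positive probability on which (6) holds almost surely along each admissible sequence. If $F$ is real analytic, then $\mathbb P(\Omega_F)=1$. For $h=0$, almost surely on $\Omega_F$, there is no sequence $\sigma\to0$ along which $\mathcal W_0(\mu^y_\sigma,\mu^y_0)\to0$.*

The proof needs one geometric fact. Put $\mathbf n=\nabla F/|\nabla F|$, and let $Y=(I-\mathbf n\mathbf n^T)\nabla A$ be the gradient of $A=|\nabla F|^2$ along the level sets.

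**Lemma 2.** *If $Y\equiv0$, then $F$ is a ridge function.*

*Proof.* Since $\nabla A=2D^2F\,\nabla F$, the hypothesis says that $\mathbf n$ is an eigenvector of $D^2F$. Hence the matrix

$$
B:=D\mathbf n=|\nabla F|^{-1}(I-\mathbf n\mathbf n^T)D^2F
$$

is symmetric and satisfies $B\mathbf n=0$. The integral curves of $\mathbf n$ are therefore complete straight lines. Differentiating $B\mathbf n=0$ shows that $B'=-B^2$ along each line. The solution $B(0)(I+tB(0))^{-1}$ blows up at a finite real $t$ unless the symmetric matrix $B(0)$ vanishes. So $\mathbf n$ is constant. ∎

*Proof of Theorem 2.* (a) Write $F(z)=g(e\cdot z)$ with $|e|=1$ and $g'>0$. Under both measures in (1), the part of $u$ orthogonal to $e$ is independent of $e\cdot u$ and has its prior law. Couple these parts to be equal. Under $\mu_0^y$ we have $e\cdot u=e\cdot u^\dagger$ on $\Gamma_h$, so

$$
\mathcal W_h(\mu^y_\sigma,\mu_0^y)\le\int D_h(e\cdot u,e\cdot u^\dagger)\,\mu^y_\sigma(\mathrm du).
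$$

Since $g$ is strictly increasing and $u^\dagger$ is bounded, (7) shows that the right side tends to zero almost surely, uniformly in $h$. Dominated convergence proves (a).

(b), (c) By Lemma 2, the open set $\{Y\ne0\}$ is nonempty. If $F$ is analytic, its complement is Lebesgue null. Since $u^\dagger(0)$ has a positive density, the event $\Omega_F:=\{Y(u^\dagger)\not\equiv0\}$ has the stated probability.

Let $\Psi_{l,t}$ be the flow of the vector field $-\psi_lY$. It is smooth and preserves $F$, so it is a deformation by (3). On $\Omega_F$, for $l>\|u^\dagger\|_\infty$, formula (4) gives

$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathcal I(\Psi_{l,t}(u^\dagger))=-\int_{\mathbb T^d}\partial_aV_\rho(b,b)\,|Y(u^\dagger)|^2\,\mathrm dx<0 .
$$

Apply Corollary 1 to the family indexed by $l\in\mathbb N$ and $t\in\mathbb Q$. This gives (6), and $\liminf\mathcal E>0$, along every admissible sequence. If (b) failed, there would be an admissible sequence with $\mathcal E\to0$. So (b) holds.

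Finally let $h=0$ and $\varepsilon_i=1/i$. The mass $Z(E)$ is monotone in $\sigma$, and $N_{i+1}/N_i\to1$. Hence the two bounds in the proof of Corollary 1, and thus (6), extend to all small $\sigma$. The last claim follows because $\mu_0^y(B_{r/2}(u^\dagger))>0$. ∎

**Remark 1.** For the semilinear equation $-\Delta p+\tau(p)=f$ in [1], we have $u=(p,\Delta p)$, the matrix $S_\infty$ is singular, and $A$ is constant. The effective energy is then flat and gives no obstruction. The obstruction comes from nonlinearities that change the coefficient of the roughest components.

### 3.2 Sharpness and the Incorrect Limit

The next example shows that $h^\nu$ cannot be lowered in Theorem 2(b).

**Theorem 3.** *Let $\mu$ be the Matérn prior with $n=2$, and let $F(z)=z_1+g(z_2)$. Assume that $g$ is smooth and that $g'$ is an increasing bijection from $\mathbb R$ onto a bounded interval $(0,g_\infty)$.*

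*(a) Let $h\to0$ through positive values, with $0<\beta\le1$. Then*

$$
\mathcal E(h,\beta h^{d/2})\to0\quad\Longleftrightarrow\quad\beta/h^\nu\to0 .
$$

*In that case both $\mu^y_\sigma(B_r(u^\dagger))$ and $\mu_0^y(B_r(u^\dagger))$ tend to one in probability, for every $r>0$.*

*(b) Let $\sigma\to0$ and $h^s/\sigma\to0$, where $h=0$ is allowed. For every $r>0$, in probability,*

$$
\mu^y_\sigma\Big(\int_h\Big|g'(u_2)^2-\frac{\big(2\nu\,g'(u_2^\dagger)^2-d\big)_+}{2\nu+d}\Big|\ge r\Big)\to0 .
$$

For example, take $g(t)=\log(1+e^t)$ and $\nu\le d/2$. The conditional recovers $u^\dagger$. In regime (b), however, the posterior sends $u_2$ to $-\infty$ in measure.

*Proof.* Here $A(z)=1+g'(z_2)^2$, and $\psi\equiv1$ is a cutoff. It suffices to argue along a subsequence of any given sequence.

(b) Pass to an admissible subsequence, for which $\rho=0$. By (5), the unique minimiser of $V_0(\cdot,b(x))$ on $[1,1+g_\infty^2]$ is

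$$
a_*(x)=\max\{(1-\theta)b(x),1\}.
$$

For a polynomial $\zeta$ with rational coefficients, the map

$$
\Psi(z)=\big(z_1+g(z_2)-g(\zeta(z_2)),\ \zeta(z_2)\big)
$$

is a deformation. For small $\eta>0$, the function $(g')^{-1}(\sqrt{a_*+\eta-1})$ is a continuous function of $u_2^\dagger(x)$. Approximating it by such polynomials, we can make $A(\Psi(u^\dagger))$ uniformly close to $a_*$. Theorem 1(b) then gives

$$
\log Z(\mathcal X)\ge-N\int V_0(a_*,b)-o(N).
$$

If $\int_h|A(u)-a_*|\ge r$, then $|A(u)-a_*|\ge r/2$ on a set of measure at least $r/(2g_\infty^2)$. By compactness, $\int_hV_0(A(u),b)$ then exceeds $\int_hV_0(a_*,b)$ by a fixed positive amount. Theorem 1(a) shows that this event has exponentially small posterior mass. It is the event in the statement.

(a) Necessity follows from Theorem 2(b), since $F$ is not a ridge function. For sufficiency, assume $h_i\le1/i$, fix $r>0$, and let

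$$
E=\Big\{u:\int_h(A(u)-b)^2\ge r\Big\}.
$$

We first treat the noise level $\sigma'=\kappa h^s$ with $\kappa\in(0,1]$ fixed. This sequence is admissible, with $\rho=\kappa^{-1/s}$ and $N=\rho^dM$. Rescaling $\xi$ gives $NV_\rho(a,b)=M(L_\kappa+U_\kappa(a,b))$, where

$$
L_\kappa=\frac12\int_{Q_1}\log\Big(1+\frac{m_1}{\kappa^2}\Big),\qquad
U_\kappa(a,b)=\frac12\int_{Q_1}\Big[\log\frac{\kappa^2+am_1}{\kappa^2+m_1}+\frac{bm_1}{\kappa^2+am_1}\Big].
$$

Since $m_1$ is bounded away from zero, $U_\kappa\to U_0:=\frac12(\log a+b/a)$ as $\kappa\to0$, uniformly on $[1,1+g_\infty^2]^2$. On that square, $U_0(a,b)-U_0(b,b)\ge4c(a-b)^2$ for some $c>0$. Apply Theorem 1 with $\Psi$ the identity. For all $\kappa$ small in terms of $r$, almost surely and eventually,

$$
\mu^y_{\sigma'}(E)\le e^{-2crM},\qquad \log Z(\mathcal X)\ge-M(L_\kappa+C), \tag{8}
$$

with $C$ independent of $\kappa$.

We now pass to smaller noise. Let $K_h$ be the covariance operator of $u_1$ on $L^2(\Gamma_h)$. Its eigenvalues are

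$$
\lambda_k=\sum_{j\in\mathbb Z^d}(\tau^2+|k+j/h|^2)^{-s}\ge c'h^{2s}. \tag{9}
$$

For every $\sigma\ge0$, including $\sigma=0$, integrating out $u_1$ shows that the $u_2$-marginal of $\mu_\sigma^y$ has density proportional to $e^{-\Phi_\sigma}$ with respect to its prior, where

$$
\Phi_\sigma=\tfrac12\big\|(\sigma^2+K_h)^{-1/2}(y-g(u_2))\big\|_h^2 .
$$

At the noise level $\sigma'$,

$$
\widetilde Z:=\int e^{-\Phi_{\sigma'}}\mathrm d\mu=Z(\mathcal X)\det(I+K_h/\sigma'^2)^{1/2}.
$$

By (9) and Fatou's lemma, the logarithm of the last factor is at least $M(L_\kappa-o(1))$. So (8) gives $\widetilde Z\ge e^{-(C+1)M}$ eventually.

For $0\le\sigma\le\sigma'$, the bound (9) gives $\Phi_{\sigma'}\le\Phi_\sigma\le(1+\kappa^2/c')\Phi_{\sigma'}$. The set $E$ depends only on $u_2$, so Jensen's inequality yields

$$
\mu^y_\sigma(E)\le\mu^y_{\sigma'}(E)\,\widetilde Z^{-\kappa^2/c'}\le e^{-crM}
$$

once $\kappa$ is small enough. This covers the conditional, and eventually any $\beta=o(h^\nu)$.

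Since $A$ is strictly increasing in $z_2$ and $r$ is arbitrary, $D_h(u_2,u_2^\dagger)\to0$ under both measures. The constraint, or (7), then gives $D_h(u_1,u_1^\dagger)\to0$. Both measures concentrate at $u^\dagger$, so $\mathcal E\to0$. ∎

### 3.3 Priors of Mixed Smoothness

If the components have different smoothness, $\beta=o(h^\nu)$ need not suffice, even when $A$ is constant. We find the exact worst-case exponent for constraints in the graph form of [1, Sec. 4.2], under an independence assumption.

**Theorem 4.** *Let $u_1$ be a Matérn field of smoothness $\nu$, independent of $u'=(u_2,\dots,u_n)$, and let $F(z)=z_1+g(z')$.*

*(a) For $h>0$ we have $\mathcal E\le C\beta^2h^{-2\nu-d/2}+\beta$, with $C$ independent of $g$ and of the law of $u'$. Thus $\beta=o(h^{\nu+d/4})$ always suffices.*

*(b) For each $\eta\in(0,d/4)$ there is such a model, satisfying Assumption 1 with $A\equiv1$, in which $\liminf_{h\to0}\mathcal E>0$ for $\beta=h^{\nu+d/4-\eta}$.*

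*Proof.* (a) Obtain $\tilde y$ from $y$ by adding independent $N(0,\beta^2)$ noise at each point. Let $\Delta$ be the total variation distance between the laws of $(u'^\dagger,y)$ and $(u'^\dagger,\tilde y)$. It equals the distance between $N(0,K_h)$ and $N(0,K_h+\sigma^2)$. Pinsker's inequality and (9) give

$$
\Delta\le\Big(\sum_k\sigma^4/\lambda_k^2\Big)^{1/2}\le C\beta^2h^{-2\nu-d/2}.
$$

The $u'$-marginals of $\mu^y_0$ and $\mu^y_\sigma$ are the conditionals of these two joint laws. Their expected total variation distance is therefore at most $2\Delta$. Couple them maximally.

When the $u'$ components agree, the $u_1$ components differ on $\Gamma_h$ by the residual $F(u)-y$ of the posterior draw. The mean of $\int_h\min\{|F(u)-y|,1\}$ is at most $\beta$ when the data have the law of $\tilde y$. It is therefore at most $\beta+\Delta$ for exact data. Hence $\mathcal E\le3\Delta+\beta$.

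(b) Take $F(z)=z_1+z_2z_3$ and independent components. Let $u_2$ be Matérn of smoothness $\nu+d/4+\eta/2$, and let $u_3\equiv\alpha\sim N(0,1)$ be constant in space.

The grid covariances of $u_1$ and $u_2$ have a common real eigenbasis. Indexed by $k\in\mathbb Z^d\cap[-\frac1{2h},\frac1{2h})^d$, their eigenvalues satisfy

$$
\lambda_k\asymp(1+|k|)^{-2s},\qquad\lambda_k'\asymp(1+|k|)^{-d/2-\eta}\lambda_k .
$$

Put $q_k=\lambda_k'/(\sigma^2+\lambda_k)$ and $X_k=y_k^2/(\sigma^2+\lambda_k)$. Then $\sum_kq_k^2\le C$. Given $\alpha^\dagger$, the $X_k$ are independent, have bounded variances, and have means $1-\sigma^2/(\sigma^2+\lambda_k)+(\alpha^\dagger)^2q_k$.

The marginal log-likelihood of $\alpha$, relative to $\alpha=0$, is

$$
-\frac12\sum_k\Big[\log(1+\alpha^2q_k)-\frac{\alpha^2q_kX_k}{1+\alpha^2q_k}\Big]=-\frac{\alpha^2}2\,\Xi+\alpha^4O_{\mathbb P}(1),
$$

uniformly in $\alpha$, where

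$$
\Xi:=\sum_kq_k(1-X_k)=\sum_k\frac{q_k\sigma^2}{\sigma^2+\lambda_k}+O_{\mathbb P}(1).
$$

The terms with $|k|\asymp1/h$ contribute at least $c\,h^{-d}h^{d/2+\eta}h^{d/2-2\eta}=c\,h^{-\eta}$ to the last sum. So $\Xi\to\infty$ in probability. Comparing with the set $\{|\alpha|<r/2\}$ shows that the posterior mass of $\{r\le|\alpha|\le1/r\}$ tends to zero for every $r\in(0,1)$. Since $\alpha^\dagger\ne0$ almost surely, Lemma 1 applies. ∎

## 4 Conclusions

For Matérn priors and pointwise observations without critical points, the small-noise limit of [1] extends to dense exact data only when the observation is linear up to reparametrisation. Otherwise an effective potential moves the posterior away from the truth unless $\beta=o(h^\nu)$. The noise level must therefore shrink with the mesh, and faster for smoother priors.

The lower bound holds for every non-ridge $F$. The matching upper bound was proved for the family in Theorem 3. We do not know whether $\beta=o(h^\nu)$ suffices for every $F$ when all components have the same Matérn law.

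## Appendix A: Proof of Theorem 1

Fix an admissible sequence and note that $\sigma\sqrt N=\varepsilon^\nu$. Fix a small $\delta>0$ and put $\bar\delta=\delta^d\log(1/\delta)$. Let $u_L$ be the projection of $u$ onto the frequencies $|k|\le\delta/\varepsilon$, and let $u_H=u-u_L$. Under $\mu$ these are independent.

Constants never depend on $i$, and they depend on $\delta$ only where indicated. All auxiliary parameters range over countable sets, so the exceptional null sets can be combined.

### A.1 Gaussian Estimates

Partition $\mathbb T^d$ into $\lceil1/\varepsilon\rceil^d$ congruent cubes, called *cells*, and put $[f]^2:=\varepsilon^d\sum_{\text{cells}}\sup_{\text{cell}}|f|^2$. Then

$$
\|f\|_h\le C[f],\qquad\|f\|_\infty\le\sqrt N\,[f],\qquad[f]^2\le C\sum_k(1+|\varepsilon k|^{2s})|\hat f(k)|^2. \tag{10}
$$

The first bound holds because a cell has $\Gamma_h$-measure at most $(\varepsilon+h)^d\le C\varepsilon^d$. The second is immediate.

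For the third, split $f$ into pieces $f_j$ with frequencies in $\varepsilon^{-1}(j+[-\frac12,\frac12)^d)$, $j\in\mathbb Z^d$. After multiplication by a character, $f_j$ has frequencies of size $O(1/\varepsilon)$. The embedding $H^d\subset L^\infty$, rescaled to each cell, gives $[f_j]\le C\|f_j\|_{L^2}$. Now sum over $j$, using Cauchy–Schwarz and $2s>d$.

**Lemma 3.** *Let $K\ge1$, $\gamma>0$ and $u\sim\mu$.*

*(i) Almost surely $\|u_H\|_\infty\to0$, and eventually $\|u_L\|_{\mathcal H}^2\le C\delta^dN$. Moreover $\sum_i\mu(\|u_H\|_\infty>\gamma)<\infty$.*

*(ii) There are $\Lambda=\Lambda(\delta,K)$ and numbers $e_i\to0$ such that the set*

$$
\mathcal R:=\big\{\|u_L\|_{\mathcal H}^2\le C_KN,\ \ \|u_H\|_h\le\Lambda\varepsilon^\nu,\ \ [u_H]\le e_i\big\}
$$

*eventually satisfies $\mu(\mathcal R^c)\le3e^{-KN}$.*

*(iii) Eventually the ellipsoid $\{u_L:\|u_L\|^2_{\mathcal H}\le C_KN\}$ contains a $\delta\varepsilon^\nu$-net for the $L^2$ norm with at most $e^{C_K\bar\delta N}$ points.*

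*(iv) Eventually $\mu(\|u_L\|_\infty\le\gamma,\ \|u_L\|_{L^2}\le\delta\varepsilon^\nu)\ge e^{-C\bar\delta N}$.*

*Proof.* The Fourier partial sums of $u$ form an $\mathcal X$-valued martingale closed by $u$. So $\|u_H\|_\infty\to0$ almost surely and in mean, and $\mathbb E[u_H]\to0$. Also

$$
\mathbb E\|u_H\|_h^2=\sum_{|k|>\delta/\varepsilon}\operatorname{tr}S(k)\le C_\delta\varepsilon^{2\nu}.
$$

On the unit Cameron–Martin ball of $u_H$, (10) gives $\|f\|_h+[f]\le C_\delta\sigma$ and $\|f\|_\infty\le C_\delta\varepsilon^\nu$. Borell's inequality and $\varepsilon_i\le1/i$ now prove all the claims about $u_H$.

The variable $\|u_L\|^2_{\mathcal H}$ is a partial sum of $D\le C\delta^dN\le N$ squared independent standard normals. The law of large numbers and the bound $\mathbb P(\chi_D^2>x)\le2^{D/2}e^{-x/4}$ complete (i) and (ii).

The nonzero covariance eigenvalues of $u_L$ in $L^2$, in decreasing order, satisfy $\lambda_j\le Cj^{-2s/d}$. Hence

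$$
\sum_{j\le D}\log\Big(2+\frac{\sqrt{\lambda_j}}{\delta\sigma}\Big)\le\sum_{j\le C\delta^dN}\log\big(2+C\delta^{-1}(N/j)^{s/d}\big)\le C\bar\delta N. \tag{11}
$$

By comparison of volumes, a maximal $r$-separated subset of an ellipsoid with semi-axes $r_j$ has at most $\prod_j\max\{2,4r_j/r\}$ points. Taking $r_j=(C_KN\lambda_j)^{1/2}$ and $r=\delta\sigma\sqrt N$, we obtain (iii) from (11).

For (iv), Anderson's inequality gives $\mu(\|u_L\|_\infty\le\gamma)\ge\mu(\|u\|_\infty\le\gamma)>0$. Intersect this event with the $D$ slabs on which the eigen-coordinates of $u_L$ have modulus at most $\delta\sigma$. The $j$th slab has probability at least $c/(2+\sqrt{\lambda_j}/(\delta\sigma))$. The Khatri–Šidák inequality and (11) finish the proof. ∎

By (i), (ii), Borel–Cantelli and Taylor's theorem, almost surely

$$
\big\|y-F(u^\dagger_L)-\nabla F(u_L^\dagger)\cdot u_H^\dagger\big\|_h=o(\varepsilon^\nu). \tag{12}
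$$

### A.2 The Linearised Problem

Call a uniformly bounded sequence of functions $f$ on $\Gamma_h$ *slowly varying* if, for each $L$,

$$
\sup_{t\in\Gamma_h,\ |t|\le L\varepsilon}\|f(\cdot+t)-f\|_h\to0 .
$$

Products of such sequences are slowly varying. So is any bounded sequence whose $\|\cdot\|_h$-distance to a fixed continuous function tends to zero.

**Lemma 4.** *Let $\bar u$ have frequencies $|k|\le\delta/\varepsilon$ and satisfy $\|\bar u\|^2_{\mathcal H}=O(N)$. If $\varphi$ is a continuous real function on $[-\infty,\infty]^n$, then $\varphi(\bar u)$ is slowly varying.*

*Proof.* By uniform continuity it suffices to treat $\tanh w$, where $w$ is a component of $\bar u$. Let $\Delta_t$ be the forward difference with step $t\in\Gamma_h$, $|t|\le L\varepsilon$, and fix an integer $p\ge s$. By (10),

$$
\|\Delta_t^pw\|_h\le C\|\Delta^p_tw\|_{L^2}\le C|t|^s\|w\|_{H^s}\le C_L\varepsilon^\nu .
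$$

Fix $q\in\mathbb N$. By Newton's forward formula, the sequence $w(x+jt)$, $0\le j\le q$, differs from a polynomial in $j$ of degree less than $p$ by at most $C_q\sum_{l\le q}|\Delta_t^pw(x+lt)|$. The hyperbolic tangent of such a polynomial has total variation at most $2p$. Sum the increments along the progression and average over $x$ to get

$$
q\int_h|\Delta_t\tanh w|\le2p+C_{q,L}\,\varepsilon^\nu .
$$

Let $i\to\infty$ and then $q\to\infty$. Boundedness turns the $L^1$ estimate into an $L^2$ estimate. ∎

For bounded $J:\Gamma_h\to\mathbb R^n$, let $\mathcal C_J$ be the covariance operator of $\sigma^{-1}J\cdot u_H$ on $L^2(\Gamma_h)$. Gaussian integration gives

$$
G(J,w):=\int e^{-\frac12\|\sigma^{-1}J\cdot u_H-w\|_h^2}\mu(\mathrm du)=\det(I+\mathcal C_J)^{-1/2}\,e^{-\frac12\langle w,(I+\mathcal C_J)^{-1}w\rangle}.
$$

Obtain $m^\delta$ from $m_\rho$ by deleting every term $|\xi'|^{-2s}$ with $|\xi'|\le\delta$. This function is bounded and integrable, and it increases to $m_\rho$ almost everywhere as $\delta\to0$. Put

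$$
V^{t,\delta}(a,b):=\frac12\int_{Q_\rho}\Big[\log(1+am^\delta)+\frac1t\log\Big(1+\frac{tbm^\delta}{1+am^\delta}\Big)\Big]\mathrm d\xi .
$$

**Lemma 5.** *We have $\|\mathcal C_J\|\le C_\delta\|J\|_\infty^2$. Let $J,J'$ be slowly varying, and put $a=J^TS_\infty J$ and $a'=J'^TS_\infty J'$. If $w\sim N(w_0,\mathcal C_{J'})$ and $0<t<1$, then, uniformly in $w_0$,*

$$
\log\mathbb E\,G(J,w)^t\le-tN\int_hV^{t,\delta}(a,a')+o(N).
$$

*If $w_0=0$, the same holds for negative $t$ with $|t|$ small in terms of $\delta$ and $\sup_i\|J'\|_\infty$.*

*Proof.* A second Gaussian integration gives, in both cases,

$$
\mathbb E\,G^t\le\det(I+\mathcal C_J)^{(1-t)/2}\det(I+\mathcal C_J+t\mathcal C_{J'})^{-1/2}.
$$

So it suffices to prove, for these $t$ and for $t=0$, that

$$
\log\det(I+\mathcal C_J+t\mathcal C_{J'})=N\int_h\int_{Q_\rho}\log\big(1+(a+ta')m^\delta\big)\mathrm d\xi+o(N). \tag{13}
$$

*Step 1: reduction to one multiplier.* Let $T\ge0$ be the Fourier multiplier on $\Gamma_h$ whose square has eigenvalue $\sum|\varepsilon k'|^{-2s}$ at frequency $k$. The sum runs over $k'\equiv k\pmod{1/h}$ with $|\varepsilon k'|>\delta$; for $h=0$ only $k'=k$ is included.

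Take $k$ in the centred fundamental domain. As a step function of $\xi=\varepsilon k$, this eigenvalue converges almost everywhere to $m^\delta\mathbf 1_{Q_\rho}$ and is at most $C_\delta(1+|\xi|)^{-2s}$. Therefore

$$
\|T\|\le C_\delta,\qquad N^{-1}\operatorname{tr}T^{2p}\to\int_{Q_\rho}(m^\delta)^p\quad(p\ge1).
$$

By Assumption 1, the covariance of $\sigma^{-1}u_H$ lies between $(S_\infty\pm o(1)I_n)\otimes T^2$. This proves the bound on $\|\mathcal C_J\|$. It also shows that $\mathcal C_J=\sum_lf_lT^2f_l$ up to $o(N)$ in trace norm, where $f_l$ is multiplication by the $l$th component of $S_\infty^{1/2}J$. The same holds for $J'$.

*Step 2: commutators.* We claim that $\|fT-Tf\|_{HS}^2=o(N)$ for slowly varying $f$. Approximate $\sqrt{m^\delta}$ in $L^2$ by a smooth $\varphi$ with compact support in the interior of $Q_\rho$. It is enough to prove the claim for the multiplier $\varphi(\varepsilon k)$.

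By Poisson summation, its kernel $\mathsf k$ satisfies $|\mathsf k(x)|\le C_\varphi N(1+|x|/\varepsilon)^{-d-1}$. The squared Hilbert–Schmidt norm of the commutator is

$$
\int_h|\mathsf k(x)|^2\,\|f(\cdot+x)-f\|_h^2 .
$$

The region $|x|\le L\varepsilon$ contributes $o(N)$, and its complement contributes $O(N/L)$. This proves the claim.

*Step 3: traces.* Expand $(\mathcal C_J+t\mathcal C_{J'})^p$ using Step 1, and move the multiplication operators to the left. Each word contains at least two factors $T$. So each move changes the trace by $O(\|fT-Tf\|_{HS}\|T\|_{HS})=o(N)$. The kernel of $T^{2p}$ is constant on the diagonal, and hence

$$
\operatorname{tr}(\mathcal C_J+t\mathcal C_{J'})^p=N\int_h(a+ta')^p\int_{Q_\rho}(m^\delta)^p+o(N).
$$

The spectra and the values of $(a+ta')m^\delta$ lie in a fixed compact subinterval of $(-1,\infty)$. Approximate $x^{-1}\log(1+x)$ uniformly by polynomials on that interval. Since the trace norms are $O(N)$ and $m^\delta$ is integrable, (13) follows. ∎

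### A.3 The Upper Bound

*Proof of Theorem 1(a).* Fix $K\ge1$, $t,\eta\in(0,1)$ and $\delta$. For $z\in\operatorname{supp}\psi$, the gradient $\nabla F(z)$ is bounded, and

$$
|F(z+z')-F(z)-\nabla F(z)\cdot z'|\le\omega(\gamma)|z'|\qquad(|z'|\le\gamma),
$$

where $\omega(\gamma)\to0$ as $\gamma\to0$. Choose $\gamma$ with $\omega(\gamma)(\Lambda+1)\le\delta$.

*Step 1: labels.* For $u\in\mathcal R$, let $\bar u$ be a point of the net in Lemma 3(iii) nearest to $u_L$. Let $U$ be the union of the cells on which $\sup|u-\bar u|\le\gamma$. By (10), $[u-\bar u]\le e_i+C\varepsilon^\nu$. So the number of cells omitted from $U$ has a deterministic bound of size $o(N)$.

A *label* is a pair $(\bar u,U)$ consisting of a net point and a union of cells that obeys this bound. The set $\mathcal L$ of labels is deterministic, and $\log|\mathcal L|\le C_K\bar\delta N+o(N)$.

*Step 2: linearisation.* For a label, define

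$$
\chi=\sqrt{1-\eta}\;\psi(\bar u)\mathbf 1_U,\qquad J=\chi\nabla F(\bar u),\qquad J'=\chi\nabla F(u_L^\dagger),
$$

$$
w=\sigma^{-1}\big[J'\cdot u_H^\dagger+\chi\,(F(u^\dagger_L)-F(\bar u))\big].
$$

By the choice of $\gamma$ and (12), eventually every $u\in\mathcal R$ with this label satisfies

$$
\big\|\sigma^{-1}\chi\,(F(u)-y)-(\sigma^{-1}J\cdot u_H-w)\big\|_h\le C\delta\sqrt N .
$$

Use $\chi^2\le1-\eta$ and $\|f+f'\|^2\le\|f\|^2/(1-\eta)+\|f'\|^2/\eta$ to obtain

$$
\sigma^{-2}\|F(u)-y\|_h^2\ge\|\sigma^{-1}J\cdot u_H-w\|_h^2-C\delta^2N/\eta .
$$

Summing over the labels that occur in $E_i\cap\mathcal R$, we get

$$
Z(E_i)\le3e^{-KN}+e^{C\delta^2N/\eta}\sum G(J,w). \tag{14}
$$

*Step 3: a simultaneous bound for all labels.* Given $u_L^\dagger$, the vector $w$ is Gaussian with covariance $\mathcal C_{J'}$. By the conditional Markov inequality, a union bound and Borel–Cantelli, almost surely and eventually

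$$
G(J,w)^t\le|\mathcal L|\,e^{\sqrt N}\,\mathbb E\big[G(J,w)^t\mid u^\dagger_L\big]\qquad\text{for all labels.}
$$

Along any sequence of labels, $J$ and $J'$ are slowly varying. This follows from Lemma 4, from $\|1-\mathbf 1_U\|_h\to0$, and from the uniform convergence $u_L^\dagger\to u^\dagger$. Hence the error in Lemma 5 is uniform over labels, and

$$
\log G(J,w)\le-N\int_hV^{t,\delta}\big(\chi^2A(\bar u),\chi^2A(u_L^\dagger)\big)+C_K\bar\delta N/t+o(N).
$$

The functions $\psi$ and $\psi^2A$ are bounded and uniformly continuous, and $V^{t,\delta}$ is continuous on $[0,\infty)^2$. So, at a cost of $o(N)$, we may replace $\mathbf 1_U$ by $1$, $u_L^\dagger$ by $u^\dagger$, and $\bar u$ by any $u\in\mathcal R$ with that label. Then (14) gives

$$
-\frac{\log Z(E_i)}N\ge\min\Big\{K,\ \inf_{u\in E_i}\int_hV^{t,\delta}\big((1-\eta)\psi(u)^2A(u),(1-\eta)\psi(u)^2b\big)-\frac{C_K\bar\delta}t-\frac{C\delta^2}\eta\Big\}-o(1).
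$$

*Step 4: limits.* The pairs $(\psi^2A,\psi^2b)$ have the form $(\lambda a,\lambda b)$, with $\lambda\in[0,1]$ and $a,b$ in a compact subset of $(0,\infty)$. For such pairs the integrand defining $V^{t,\delta}$ is at most $C\log(1+m_\rho)$, where $C$ depends on $u^\dagger$. For almost every $\xi$ it converges uniformly in the pair, as $\delta,t,\eta\to0$, to the integrand defining $V_\rho$. By dominated convergence the potentials converge uniformly.

Let $\delta\to0$ and then $t,\eta\to0$. The limiting integrand is bounded, so taking $K$ large proves (a). ∎

### A.4 The Lower Bound

*Proof of Theorem 1(b).* Almost surely $\sup_i\|u_L^\dagger\|_\infty\le R$ for some integer $R$. Fix $R$, and at index $i$ work on the $u_L^\dagger$-measurable event $\{\|u_L^\dagger\|_\infty\le R\}$. Constants may depend on $R$. Fix $\eta\in(0,1)$ and $\delta$.

*Step 1: shifting the prior.* Put $\hat v=\Psi(u^\dagger_L)$. Then $F(\hat v)=F(u^\dagger_L)$ and $\hat v\to v$ uniformly. By Lemma 3(i), eventually $\|\hat v\|^2_{\mathcal H}\le C\delta^dN$.

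Let $f(u)=\mathbf 1_{B_r(v)}(u)\,e^{-\|F(u)-y\|_h^2/2\sigma^2}$. Since $0\le f\le1$, the Cameron–Martin formula and Hölder's inequality give

$$
\int f(\hat v+u)\,\mu(\mathrm du)\le Z(B_r(v))^{1-\eta}\,e^{\|\hat v\|_{\mathcal H}^2/2\eta}. \tag{15}
$$

*Step 2: linearisation.* Define

$$
J=\sqrt{1+\eta}\,\nabla F(\hat v),\qquad J'=\sqrt{1+\eta}\,\nabla F(u_L^\dagger),\qquad w=\sigma^{-1}J'\cdot u^\dagger_H .
$$

Choose a deterministic $c_\delta\ge1$ with $\|\mathcal C_{J'}\|\le c_\delta^2$. With $\Lambda=\Lambda(\delta,1)$, put

$$
\mathcal B=\{\phi\in\mathcal X:\ \|\phi\|_\infty\le\gamma,\ \|\phi\|_h\le2c_\delta\Lambda\varepsilon^\nu\}.
$$

Here $\gamma<r/3$ is chosen so that $\gamma(2c_\delta\Lambda+1)\le\delta$.

Suppose that $u_L$ lies in the event of Lemma 3(iv) and that $u_H\in\mathcal B$. Eventually $\hat v+u\in B_r(v)$, and Taylor's theorem and (12) give

$$
\big\|F(\hat v+u)-y-\nabla F(\hat v)\cdot u_H+\nabla F(u_L^\dagger)\cdot u_H^\dagger\big\|_h\le C\delta\varepsilon^\nu .
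$$

Therefore $\sigma^{-2}\|F(\hat v+u)-y\|_h^2\le\|\sigma^{-1}J\cdot u_H-w\|_h^2+C\delta^2N/\eta$. By the independence of $u_L$ and $u_H$,

$$
\int f(\hat v+u)\,\mu(\mathrm du)\ge e^{-C\bar\delta N-C\delta^2N/\eta}\,G(J,w)\,\pi(\mathcal B). \tag{16}
$$

Here $\pi$ is the probability measure obtained by reweighting the law of $u_H$ with $e^{-\frac12\|\sigma^{-1}J\cdot u_H-w\|_h^2}$.

*Step 3: eventually $\pi(\mathcal B)\ge\frac12$.* Let $\mathcal K$ be the covariance of $u_H$, and let $\mathsf B\phi=\sigma^{-1}J\cdot\phi|_{\Gamma_h}$. The measure $\pi$ is Gaussian, with mean and covariance

$$
\mathsf m=\mathcal K\mathsf B^*(I+\mathcal C_J)^{-1}w,\qquad\mathcal K-\mathcal K\mathsf B^*(I+\mathcal C_J)^{-1}\mathsf B\mathcal K\le\mathcal K .
$$

Given $u^\dagger_L$, the mean $\mathsf m$ is itself centred Gaussian. Its covariance is at most

$$
c_\delta^2\,\mathcal K\mathsf B^*(I+\mathcal C_J)^{-1}\mathsf B\mathcal K\le c_\delta^2\,\mathcal K .
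$$

By Lemma 3, the probabilities $\mu(c_\delta u_H\notin\frac12\mathcal B)$ are summable in $i$. Anderson's inequality and Borel–Cantelli show that eventually $\mathsf m\in\frac12\mathcal B$. A second use of Anderson's inequality gives $\pi(\mathcal B)\ge\mu(u_H\in\frac12\mathcal B)\ge\frac12$ eventually.

*Step 4: limits.* Fix $t<0$ close enough to zero for Lemma 5. By the conditional Markov inequality and Borel–Cantelli, eventually $G^t\le e^{\sqrt N}\,\mathbb E[G^t\mid u_L^\dagger]$. The coefficients $J$ and $J'$ converge uniformly to continuous functions, so Lemma 5 applies. Dividing by $t<0$ gives

$$
\log G(J,w)\ge-N\int_{\mathbb T^d}V^{t,\delta}\big((1+\eta)A(v),(1+\eta)b\big)-o(N).
$$

Combining this with (15) and (16),

$$
(1-\eta)\liminf_i\frac{\log Z(B_r(v))}N\ge-\int_{\mathbb T^d}V^{t,\delta}\big((1+\eta)A(v),(1+\eta)b\big)-C\bar\delta-\frac{C(\delta^2+\delta^d)}\eta .
$$

Let $t\to0$, then $\delta\to0$, and then $\eta\to0$. By dominated convergence the right side tends to $-\mathcal I(v)$. ∎
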